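\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\def\1{\mathbf 1}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\cU{\mathcal U}
\def\cS{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Asymptotically exact convergence rates for synchronous push-sum with uneven splitting on large transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study push-sum with synchronous gossip, where every agent sends a fixed proportion $q\in(0,1)$ of its value and weight to a uniform random neighbor. For $q\neq 1/2$ we prove that the spectral upper bound of Gerencs\'er and Kornyik equals the true almost sure convergence rate up to a factor $1+O((\log N)^{-c})$. This holds uniformly over all connected undirected vertex-transitive graphs on $N$ vertices, bounded degree expanders included, and it fails for $q=1/2$. The main tool is an inequality comparing three units of mass moving through the network with two. We deduce an Alon--Boppana theorem for push-sum: on large vertex-transitive graphs of degree $d\ge3$, no fixed $q\ne1/2$ is asymptotically faster than $\frac12\log\frac{d^2}{d^2+(d-2)^2}$, and transitive Ramanujan graphs of growing girth attain this rate at an explicit $q$.
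\end{abstract}

\section{Introduction}

Push-sum \cite{kempe}, together with its variant weighted gossip \cite{benezit}, computes the average of values held by the agents of a network using only one-way messages. Its error decays exponentially, and the almost sure (a.s.) exponent of this decay is the basic measure of its efficiency.

Gerencs\'er and Gerencs\'er \cite{GG} described this exponent as a gap between Lyapunov exponents of a random matrix product; see \cite{GS} for an extension. Lyapunov exponents are uncomputable in general \cite{TB}, so attention has turned to accessible bounds. Building on Iutzeler, Ciblat and Hachem \cite{ICH}, Gerencs\'er \cite{G} bounded the a.s.\ rate by the mean square rate, obtained from an $N^2\times N^2$ matrix. For synchronous gossip on a transitive network, Gerencs\'er and Kornyik \cite{GK} reduced the computation to one scalar equation in the spectrum of the network. They later treated other correlation structures and optimized the bound in the transmitted proportion \cite{GK2}, and they extended the mean square bound to Markovian schemes \cite{GK3}.

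These computable bounds are one-sided. Simulations on Cayley graphs in \cite{GK} show a close fit, but the works above leave open whether the bound is the actual rate of a large network, and hence whether optimizing it optimizes the algorithm. There is a real obstacle. On an expander of bounded degree, mass spreads like a multiplicative cascade on a tree. The moments of such cascades can be dominated by rare histories, so that the a.s.\ rate stays strictly below the moment rate \cite{DS}. The error vector also has both signs, so it can cancel.

Our goal is to show that neither effect changes the asymptotic rate on large undirected transitive graphs, provided that the transmitted proportion is not $1/2$. The spectral bound of \cite{GK} is then asymptotically exact, with no assumption on the degree, the girth or the spectral gap. This allows us to compute the limiting rate on transitive Ramanujan graphs of growing girth, to show that it is optimal among transitive graphs of the same degree, and to find the best proportion to send. The formula has a phase transition. A related transition, for the $L^2$ mixing time of the averaging process on random regular graphs, was found by Caputo, Quattropani and Sau \cite{CQS}.

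The main new ingredient is Lemma \ref{lem:three}, which bounds third moments by second moments with no loss in the exponent. To pass from moments to a.s.\ behavior we restart a martingale whenever it becomes small, in the spirit of Junk's work on directed polymers \cite{junk}.

Section \ref{sec:main} contains the model and the statements. Section \ref{sec:tools} develops the tools and Section \ref{sec:proofs} proves the theorems. Sections \ref{sec:num} and \ref{sec:conc} give numerical values and open questions.

\section{Main results}\label{sec:main}

All vectors are row vectors, and $e_i$ is the $i$th unit vector. Let $P=(p_{ij})$ be an $N\times N$ stochastic matrix. We assume throughout that $P$ is symmetric, irreducible and \emph{transitive}, meaning that the permutations of $[N]$ preserving $P$ act transitively. Fix $q\in(0,1)$, and let $K(1),K(2),\dots$ be independent copies of
$$K=(1-q)I+q\sum_i e_i^\top e_{\beta_i},$$
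where the recipients $\beta_i$ are independent and $\mP(\beta_i=j)=p_{ij}$. Starting from a nonconstant vector $x(0)$ with average $\bar x$ and from $w(0)=\1$, push-sum computes
$$x(t)=x(0)H(t),\qquad w(t)=w(0)H(t),\qquad H(t)=K(1)\cdots K(t).$$
Its a.s.\ rate is
$$\gamma=\lim_{t\to\infty}\frac1t\log\max_i\left|\frac{x_i(t)}{w_i(t)}-\bar x\right|.$$
The limit exists, as recalled in Section \ref{sec:tools}. All statements about $\gamma$ hold a.s.\ for each nonconstant $x(0)$.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $P$, and let $\delta=1-\lambda_2$. Write $P_q=\mE K=(1-q)I+qP$, $\lambda_{q,i}=1-q+q\lambda_i$ and $\Lambda=\max_{i>1}\lambda_{q,i}^2$. For $N$ large in terms of $q$, the equation
\begin{equation}\label{eq:secular}
g(\xi):=\frac{q^2}{N}\sum_{i>1}\frac{1-\lambda_i^2}{\xi-\lambda_{q,i}^2}=1
\end{equation}
has a unique solution $\xi>\Lambda$ (Lemma \ref{lem:xi}). Put $\eta=\frac12\log\xi<0$. Theorem 2 of \cite{GK} states that $\gamma\le\eta$.

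From now on $c,C,N_0$ are positive constants that depend only on $q$ and may change from line to line.

\begin{theorem}\label{thm:weighted}
Let $q\in(0,1)\setminus\{1/2\}$. For every symmetric, irreducible and transitive $P$ with $N\ge N_0$,
$$0\le \eta-\gamma\le \frac{C}{\delta^{9}}\,\frac{\log\log N}{\log N}.$$
\end{theorem}

For uniformly chosen recipients the dependence on the gap can be removed. Graphs are simple and undirected.

\begin{theorem}\label{thm:graphs}
Let $q\in(0,1)\setminus\{1/2\}$, and let $P$ be the simple random walk on any connected vertex-transitive graph with $N\ge N_0$ vertices. Then
$$1\le\frac{\gamma}{\eta}\le 1+\frac{C}{(\log N)^{c}}.$$
\end{theorem}

\begin{remark}\label{rem:half}
The value $q=1/2$ has to be excluded. On the hypercube $\{0,1\}^n$ there is a.s.\ a block of $n$ steps in which all agents send along the first coordinate, then along the second, and so on. For $q=1/2$ this block averages exactly, so $\gamma=-\infty$. The same happens on the complete graph with $2^n$ vertices.
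\end{remark}

The next result is the analogue of the Alon--Boppana bound \cite{nilli}. For $d\ge3$ put $\rho=2\sqrt{d-1}/d$, $q_c=\rho/(1+\rho-\rho^2)$ and
$$\Xi_d(q)=\begin{cases}(1-q+q\rho)^2&\text{if } q\le q_c,\\[1mm] q^2+\dfrac{d^2}{(d-2)^2}(1-q)^2&\text{if } q> q_c.\end{cases}$$

\begin{theorem}\label{thm:AB}
Fix $d\ge3$ and $q\in(0,1)\setminus\{1/2\}$. Along any sequence of connected $d$-regular vertex-transitive graphs with $N\to\infty$ and uniformly chosen recipients,
$$\liminf\gamma\ge\tfrac12\log\Xi_d(q).$$
If the girth tends to infinity and $\lambda_2\to\rho$, then $\gamma\to\frac12\log\Xi_d(q)$. The function $\Xi_d$ has its unique minimum at
$$q_*=\frac{d^2}{d^2+(d-2)^2},\qquad\text{where}\quad \Xi_d(q_*)=q_*.$$
\end{theorem}

\begin{remark}
The Ramanujan Cayley graphs of \cite{LPS,morg} meet the conditions for equality. They exist whenever $d-1$ is a prime power.
\end{remark}

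\section{Tools}\label{sec:tools}

We write $\|\cdot\|_p$ for the $\ell^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Let $J=\1^\top\1/N$, and let $\cU$ be the space of vectors with zero sum, which $K$ preserves. Given $u$, we set $u_t=uH(t)$, with coordinates $u_t(i)$. Conditional expectation given $K(1),\dots,K(t)$ is denoted by $\mE_t$. By transitivity, every polynomial in $P$ has constant diagonal.

For $u=x(0)-\bar x\1\in\cU$ we have $x_i(t)/w_i(t)-\bar x=u_t(i)/w_i(t)$. Here $w_i(t)\le N$, and $1/\min_iw_i(t)$ is a.s.\ subexponential by \cite[Lemma 10]{G}. That lemma applies since $K$ takes finitely many values, has positive diagonal and has irreducible mean. Hence
\begin{equation}\label{eq:gamma}
\gamma=\lim_t\frac1t\log\|u_t\|,
\end{equation}
and this limit exists a.s.\ by Oseledets' theorem.

We will use the Rosenthal--Burkholder inequality \cite[Theorem 4.1]{pinelis}. For martingale differences $\Delta_n$ in a Hilbert space and $2\le p\le6$,
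\begin{equation}\label{eq:ros}
\mE\Big\|\sum_n\Delta_n\Big\|^p\le C\,\mE\Big(\sum_n\mE\big[\|\Delta_n\|^2\mid\mathcal F_{n-1}\big]\Big)^{p/2}+C\sum_n\mE\|\Delta_n\|^p .
\end{equation}
By the inequalities of Minkowski and Jensen, it implies
\begin{equation}\label{eq:type}
\Big(\mE\Big\|\sum_n\Delta_n\Big\|^p\Big)^{2/p}\le C\sum_n\big(\mE\|\Delta_n\|^p\big)^{2/p}.
\end{equation}

\begin{lemma}\label{lem:xi}
For $N\ge N_0$, equation \eqref{eq:secular} has a unique solution $\xi>\Lambda$. It satisfies
$$\xi\ge\frac14,\qquad 2q(1-q)\delta\le1-\xi\le2q\delta,\qquad y:=\frac1N\sum_{i>1}\frac1{\xi-\lambda_{q,i}^2}\le\frac C\delta .$$
\end{lemma}
\begin{proof}
Let $z_0=1-3q(1-q)\ge1/4$. If $\lambda_i\le-1/2$, then
\begin{equation}\label{eq:neg}
\lambda_{q,i}^2\le\max\{(1-2q)^2,(1-3q/2)^2\}\le z_0-c .
\end{equation}
So if $\Lambda\ge z_0$, then $\Lambda$ is attained at some $\lambda_i\in(-1/2,1)$, and $g(\Lambda+)=\infty$. If $\Lambda<z_0$, the identity $q^2(1-\lambda_i^2)=z_0-\lambda_{q,i}^2+q(1-q)(1+2\lambda_i)$ gives
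$$g(z_0)=1-\frac1N+q(1-q)\sum_{s\ge0}\frac{a_s}{z_0^{s+1}},\qquad a_s=\frac1N\sum_{i>1}(1+2\lambda_i)\lambda_{q,i}^{2s}.$$
As $Na_s=\mathrm{Tr}((I+2P)P_q^{2s})-3$, we have $a_0\ge1-3/N$ and $a_s\ge-3/N$. Also $a_s\ge-(z_0-c)^s$ by \eqref{eq:neg}. Thus $g(z_0)>1$ for $N\ge N_0$. Since $g$ decreases to $0$ on $(\Lambda,\infty)$, in both cases there is a unique solution, and $\xi\ge z_0$.

Next, $\xi>\lambda_{q,2}^2\ge1-2q\delta$. The identity
\begin{equation}\label{eq:id}
\lambda_{q,i}^2+q^2(1-\lambda_i^2)=1-2q(1-q)(1-\lambda_i)
\end{equation}
shows that $g(z)\le1-1/N$ for $z>1-2q(1-q)\delta$, which bounds $\xi$ from above. Finally, the eigenvalues $\lambda_i\le-1/2$ contribute at most $C$ to $y$ by \eqref{eq:neg}. The others have $1-\lambda_i^2\ge\delta/2$, so they contribute at most $2/(q^2\delta)$ by \eqref{eq:secular}.
\end{proof}

We measure the error in a Euclidean seminorm adapted to $\xi$:
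$$\|u\|_*^2=\sum_{s\ge0}\xi^{-s-1}\|u(I-J)P_q^s\|^2 .$$
We have $\|e_i\|_*^2=y$ and $\|uP_q\|_*^2\le\xi\|u\|_*^2$. For $u\in\cU$ we also have $\|u\|_*\ge\|u\|$ and
\begin{equation}\label{eq:split}
\|u\|_*^2=\xi^{-T}\|uP_q^T\|_*^2+\sum_{t<T}\xi^{-t-1}\|uP_q^t\|^2\qquad(T\ge0).
\end{equation}
The rows $\zeta_i=q(e_{\beta_i}-e_iP)$ of $K-P_q$ are independent, centered and lie in $\cU$. Define
$$k_s=\xi^{-s-1}\mE\|\zeta_iP_q^s\|^2=\frac{q^2}{N}\sum_{j>1}(1-\lambda_j^2)\frac{\lambda_{q,j}^{2s}}{\xi^{s+1}},\qquad \bar k_n=\sum_{s\ge n}k_s .$$
The sequence $k_s$ is nonincreasing, $\bar k_0=1$ by \eqref{eq:secular}, and $\mE\|\zeta_iP_q^n\|_*^2=\xi^n\bar k_n$. Hence for $u\in\cU$,
$$\mE\|uK\|_*^2=\|uP_q\|_*^2+\|u\|^2=\xi\|u\|_*^2 .$$
For nonzero $u\in\cU$ put
$$M_t=\xi^{-t/2}\|u_t\|_*/\|u\|_* .$$
Then $M_t^2$ is a martingale with mean $1$, and $M_t$ is a supermartingale. In particular $M_t$ is a.s.\ bounded, which recovers $\gamma\le\eta$.

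For any vector $u$ and a horizon $T$, we also use the martingale
$$Z_t=\xi^{-T/2}u_tP_q^{T-t},\qquad 0\le t\le T .$$
Its increment $Z_{t+1}-Z_t$ is the sum of the conditionally independent centered terms $\Delta_{t,i}=\xi^{-T/2}u_t(i)\zeta_i(t+1)P_q^{T-t-1}$. When applying \eqref{eq:ros} we reveal these one at a time. Let $\kappa\le4y$ be the largest possible value of $\|\zeta_i\|_*^2$. Then
\begin{equation}\label{eq:incr}
\mE_t\|\Delta_{t,i}\|_*^2=\xi^{-t-1}\bar k_{T-t-1}u_t(i)^2,\qquad \|\Delta_{t,i}\|_*^2\le\kappa\,\xi^{-t-1}u_t(i)^2 .
\end{equation}

We come to the central inequality. As in \cite{GK}, let $\Phi(h)=\mE[KhK^\top]$. If $h$ is a polynomial in $P$, then $\Phi(h)=P_qhP_q+\mE[\zeta_1h\zeta_1^\top]I$. For a symmetric $h$ with nonnegative entries define
$$Q_h(u)=\sum_{i,j}u(i)u(j)h_{ij},\qquad R_h(u)=\sum_{i,j,l}u(i)u(j)u(l)\sqrt{h_{ij}h_{jl}h_{il}} .$$

\begin{lemma}\label{lem:three}
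Let $h$ be a positive semidefinite polynomial in $P$ with nonnegative entries and diagonal entries $h_\circ>0$. Put $h'=\Phi(h)$, $\theta=(Ph)_{11}/h_\circ$, $r=q(1-q)(1-\theta)$ and
$$D_h(u)=\sqrt{h_\circ}\sum_{i,l}u(i)^2u(l)h'_{il}.$$
Then for every vector $u\ge0$ and every number $a\ge0$,
\begin{align}
\mE R_h(uK)&\le R_{h'}(u)-\tfrac13r^2D_h(u),\label{eq:R}\\
\mE\big(a+Q_h(uK)\big)^{3/2}&\le\big(a+Q_{h'}(u)\big)^{3/2}+4D_h(u).\label{eq:Q}
\end{align}
\end{lemma}
\begin{proof}
Note that $0\le\theta\le1$, $0\le r\le1/4$ and $h'_{ii}=(1-2r)h_\circ$. Write $F_h(i,j,l)=\sqrt{h_{ij}h_{jl}h_{il}}$. Place three particles at $i,j,l$, and given $K$ let them make independent steps according to $K$, arriving at $X_1,X_2,X_3$. Then $\mE R_h(uK)$ is the sum over $i,j,l$ of $u(i)u(j)u(l)\,\mE F_h(X_1,X_2,X_3)$.

Suppose first that $l\notin\{i,j\}$. Then $X_3$ is independent of $(X_1,X_2)$. With $f(x)=\mE h_{xX_3}$, Cauchy--Schwarz in $X_3$ gives
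\begin{equation}\label{eq:CS}
\mE F_h(X_1,X_2,X_3)\le\mE\sqrt{h_{X_1X_2}f(X_1)f(X_2)} .
\end{equation}

\emph{Three distinct sites.} Now $X_1,X_2$ are independent too. A second use of Cauchy--Schwarz bounds \eqref{eq:CS} by $(\mE h_{X_1X_2}\,\mE f(X_1)\,\mE f(X_2))^{1/2}=F_{h'}(i,j,l)$. This case is the Loomis--Whitney inequality \cite{LW}.

\emph{Two sites, $i=j\ne l$.} The first two particles share the recipient $\beta_i$. With $\bar f=\mE f(\beta_i)$ we have $\mE\sqrt{h_{i\beta_i}f(\beta_i)}\le\sqrt{\theta h_\circ\bar f}$. So \eqref{eq:CS} is at most
$$\sqrt{h_\circ}\Big((1-q)^2f(i)+q^2\bar f+2q(1-q)\sqrt{\theta f(i)\bar f}\Big).$$
The bracket is the quadratic form of the matrix
$$\begin{pmatrix}1-q&\sqrt{q(1-q)\theta}\\ \sqrt{q(1-q)\theta}&q\end{pmatrix}$$
at the vector $\big(\sqrt{(1-q)f(i)},\sqrt{q\bar f}\big)$, whose squared length is $h'_{il}$. The eigenvalues $\mu_1\ge\mu_2\ge0$ have sum $1$ and product $r$. Thus $\mu_2\ge r$ and $\mu_1^2=1-2r-\mu_2^2\le(1-2r)(1-r^2)$. It follows that
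\begin{equation}\label{eq:slack}
\mE F_h(X_1,X_2,X_3)\le(1-r^2/2)F_{h'}(i,i,l).
\end{equation}

\emph{One site, $i=j=l$.} The particles separate with probability $3q(1-q)$, and then $F_h=\sqrt{h_\circ}\,h_{i\beta_i}$. Otherwise $F_h=h_\circ^{3/2}$. So $\mE F_h=(1-3r)h_\circ^{3/2}$. Since $(1-2r)^{3/2}\ge1-3r+\frac32r^2$, inequality \eqref{eq:slack} holds here as well.

Summing over all triples and using $F_{h'}(i,i,l)\ge\sqrt{h_\circ/2}\,h'_{il}$ proves \eqref{eq:R}.

For \eqref{eq:Q}, put $v=uK$ and $S=a+Q_h(v)$. The vector $v-qu(i)e_{\beta_i}$ is nonnegative and does not depend on $\beta_i$. Let $S_i$ be the value of $S$ with this vector in place of $v$. Then
$$0\le S-S_i\le2qu(i)\,(vh)(\beta_i),\qquad (vh)(\beta_i)\le\sqrt{h_\circ S},$$
the second bound because $h$ is positive semidefinite. Therefore
$$\big(S^{3/4}-S_i^{3/4}\big)^2\le\frac{(S-S_i)^2}{\sqrt S}\le4q^2\sqrt{h_\circ}\,u(i)^2(vh)(\beta_i)\le4\sqrt{h_\circ}\,u(i)^2\,(uKhK^\top)(i),$$
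with the convention $0/0=0$. The Efron--Stein inequality gives
$$\mathrm{Var}(S^{3/4})\le\sum_i\mE\big(S^{3/4}-S_i^{3/4}\big)^2\le4D_h(u).$$
Since $(\mE S^{3/4})^2\le(\mE S)^{3/2}$, this proves \eqref{eq:Q}.
\end{proof}

The same term $D_h$ appears in both inequalities, so the decrease of $R$ will pay for the fluctuations of $Q$. Next we control cancellation within one step. This is where $q\ne1/2$ enters.

\begin{lemma}\label{lem:collapse}
If $q\ne1/2$, then $K$ is invertible, and for all nonzero $u\in\cU$ and $\varepsilon\in(0,1)$,
$$\mP\big(\|uK\|_*\le\varepsilon\|u\|_*\big)\le C\varepsilon^c .$$
\end{lemma}
\begin{proof}
For nonempty $B\subset[N]$, the principal submatrix $K_{BB}$ is $(1-q)I+qL$, where $L$ is the matrix of a partial map of $B$. The eigenvalues of $L$ are zero or roots of unity. So those of $K_{BB}$ have modulus at least $\sigma=\min\{1-q,|1-2q|\}$. All minors of $K$ have modulus at most $1$ by Hadamard's inequality. Cramer's rule gives
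\begin{equation}\label{eq:inv}
\|K_{BB}^{-1}\|\le|B|\sigma^{-|B|}\le C_0^{|B|},\qquad C_0=2/\sigma .
\end{equation}

We partition $[N]$ into cells. If some off-diagonal entry of $P$ exceeds $1/2$, the corresponding pairs form a perfect matching, and these pairs are the cells. Otherwise the cells are singletons. For a cell $A$, the numbers $\mP(\beta_i\in A)$, $i\notin A$, are at most $1/2$ and have sum at most $1$. Call $A$ \emph{isolated} if it receives no message from outside. As $1-x\ge4^{-x}$ on $[0,1/2]$, this has probability at least $1/4$. The indicators of the events $\{\beta_i=j\}$ are negatively associated, and so are decreasing functions of disjoint subfamilies of them \cite{DR}. Hence the indicators of isolation are negatively associated. By \eqref{eq:inv},
\begin{equation}\label{eq:iso}
\|uK\|^2\ge C_0^{-4}\,\Sigma,\qquad\Sigma=\sum_{A\text{ isolated}}\|u_A\|^2,
\end{equation}
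where $u_A$ is the restriction of $u$ to $A$.

We first bound the probability of $\mathcal E=\{\|uK\|\le\varepsilon\}$ when $\|u\|=1$. We may assume that $\varepsilon$ is small. Let $n=\lfloor\log(1/\varepsilon)/(4\log C_0)\rfloor$ and $B=\{i:|u(i)|>C_0^2\varepsilon\}$.
\begin{itemize}
\item If $\|u\|_\infty\le\varepsilon^{1/4}$, then $\mE\Sigma\ge1/4$ and $\mathrm{Var}\,\Sigma\le2\sqrt\varepsilon$. By \eqref{eq:iso} and Chebyshev's inequality, $\mP(\mathcal E)\le C\sqrt\varepsilon$.
\item If $|B|\ge n$, then at least $n/2$ cells meet $B$, and on $\mathcal E$ none of them is isolated. So $\mP(\mathcal E)\le(3/4)^{n/2}$.
\item Otherwise $\|u_BK_{BB}\|\ge C_0^{-n}\varepsilon^{1/4}\ge\sqrt\varepsilon$. On $\mathcal E$, the vector $u_{B^c}K_{B^cB}$ must have norm at least $\sqrt\varepsilon-\varepsilon$. Its expected $\ell^1$ norm is at most $nC_0^2\varepsilon$, because $P$ is doubly stochastic. So $\mP(\mathcal E)\le Cn\sqrt\varepsilon$.
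\end{itemize}
In all cases $\mP(\mathcal E)\le C\varepsilon^c$.

Now normalize by $\|u\|_*=1$. If $\|u\|\ge\sqrt\varepsilon$, then $\|uK\|_*\le\varepsilon$ implies $\|uK\|\le\sqrt\varepsilon\|u\|$, and the bound just proved applies. If $\|u\|<\sqrt\varepsilon$, then $\|uP_q\|_*^2=\xi-\|u\|^2\ge1/4-\varepsilon$, while $\mE\|uK-uP_q\|_*^2=\|u\|^2<\varepsilon$. Chebyshev's inequality completes the proof.
\end{proof}

The last tool turns a first moment bound on a finite horizon into an a.s.\ bound.

\begin{prop}\label{prop:restart}
Let $q\neq1/2$, $\cS\subset\cU\setminus\{0\}$ and $\mu\in(0,1]$, and let $n\ge0$ and $T\ge1$ be integers. Suppose that
\begin{enumerate}
\item[(i)] for every nonzero $u\in\cU$, with probability at least $1/2$ there is $0\le t\le n$ with $u_t\in\cS$;
\item[(ii)] $\mE M_T\ge\mu$ for every $u\in\cS$.
\end{enumerate}
Then
$$\eta-\gamma\le C\,\frac{n+\log(2T/\mu)}{\mu^2T}.$$
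\end{prop}
\begin{proof}
Let $Y_t=\log^+(M_{t-1}/M_t)$. Lemma \ref{lem:collapse} gives $\mE_{t-1}e^{cY_t}\le C$. Hence $\mE Y_t\le C$ and $\mE\max_{t\le T}Y_t\le C\log(2T)$.

Start from $u\in\cS$, and let $\tau=T\wedge\inf\{t:M_t\le\mu/2\}$. By optional stopping and $\mE M_T^2=1$,
$$\mu\le\mE M_T\le\mE M_\tau\le\mu/2+\mP(\tau=T)^{1/2}.$$
Thus $\mE\tau\ge\mu^2T/4$. Also $-\log M_\tau\le\log(2/\mu)+\max_{t\le T}Y_t$.

Now start from any nonzero $u\in\cU$ and divide time into rounds. In each round we wait at most $n$ steps for a visit to $\cS$. If there is one, we continue from it for the time $\tau$ just described; otherwise the round ends. Rounds have length between $1$ and $n+T$. Given the past, a round has expected length at least $A=\mu^2T/8$, and the expected decrease of $\log M$ during it is at most $B=C(n+\log(2T/\mu))$.

Let $\tau_j$ be the end of round $j$. Then $\log M_{\tau_j}+(B/A)\tau_j$ is a submartingale. Its increments are bounded, since $K$ takes finitely many values and all are invertible. By Azuma's inequality it is a.s.\ at least $-o(j)$. As $\tau_j\ge j$, we get $\liminf_j\tau_j^{-1}\log M_{\tau_j}\ge-B/A$. By \eqref{eq:gamma}, the left side equals $\gamma-\eta$.
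\end{proof}

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:weighted} will follow from a third moment bound that is uniform in the initial vector.

\begin{prop}\label{prop:third}
For $N\ge N_0$, $1\le T\le\frac12\log N$ and every nonzero $u\in\cU$, we have $\mE M_T^3\le C\delta^{-4}$.
\end{prop}
\begin{proof}
We first follow a unit mass and show that
\begin{equation}\label{eq:point}
\mE\|e_jH(T)\|_*^3\le C\delta^{-4}\xi^{3T/2}\qquad(0\le T\le\tfrac12\log N).
\end{equation}
For $T=0$ this is the bound on $y$. For $T\ge1$ let $u_t=e_jH(t)\ge0$ and
$$G_n=\sum_{s<n}\xi^{-s-1}P_q^{2s},\qquad h_t=\xi^{-t}G_{T-t}.$$
We have $P_qG_nP_q=\xi G_{n+1}-I$ and $\mE[\zeta_1G_n\zeta_1^\top]=1-\bar k_n$. Therefore
\begin{equation}\label{eq:ht}
\Phi(h_{t+1})=h_t-\xi^{-t-1}\bar k_{T-t-1}I .
\end{equation}
For $1\le n\le T$, the eigenvalue $\lambda_1=1$ contributes at most $T4^T/N\le1/2$ to the diagonal entry $(G_n)_\circ$. So $1\le(G_n)_\circ\le y+1/2$ and $((I-P)G_n)_{11}\ge\frac\delta2(G_n)_\circ$. Thus Lemma \ref{lem:three} applies to $h_{t+1}$ for $t\le T-2$, with $r\ge c\delta$.

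Put $D_t=D_{h_{t+1}}(u_t)$. Since $R_h(u_t)$ increases with the entries of $h$, \eqref{eq:R} and \eqref{eq:ht} telescope to
\begin{equation}\label{eq:budget}
\mE R_{h_{T-1}}(u_{T-1})+c\delta^2\sum_{t\le T-2}\mE D_t\le R_{h_0}(e_j)\le C\delta^{-3/2}.
\end{equation}
As $h_{T-1}=\xi^{-T}I$, we have $R_{h_{T-1}}(u_{T-1})=\xi^{-3T/2}\|u_{T-1}\|_3^3$. Keeping only the terms $l=i$ gives $D_t\ge\frac12\xi^{-3(t+1)/2}\|u_t\|_3^3$. Hence
\begin{equation}\label{eq:l3}
\sum_{t<T}\xi^{-3(t+1)/2}\,\mE\|u_t\|_3^3\le C\delta^{-7/2}.
\end{equation}
Next consider
$$W_t=Q_{h_t}(u_t)+\sum_{s<t}\xi^{-s-1}\bar k_{T-s-1}\|u_s\|^2 .$$
By \eqref{eq:Q} and \eqref{eq:ht}, $\mE_tW_{t+1}^{3/2}\le W_t^{3/2}+4D_t$ for $t\le T-2$. Also $W_0\le C/\delta$ and $W_T=W_{T-1}$. So \eqref{eq:budget} gives $\mE W_T^{3/2}\le C\delta^{-7/2}$. By \eqref{eq:incr}, $W_T$ is exactly the sum of the conditional variances of the increments of $Z$. Now \eqref{eq:ros}, \eqref{eq:incr} and \eqref{eq:l3} yield
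$$\mE\|Z_T\|_*^3\le C\big(y^{3/2}+\delta^{-7/2}+\sqrt\kappa\,\delta^{-7/2}\big)\le C\delta^{-4},$$
which is \eqref{eq:point}.

For a general $u\in\cU$ we use the telescoping identity
$$uH(T)=uP_q^T+\sum_{t<T}\sum_i(uP_q^t)(i)\;\zeta_i(t+1)K(t+2)\cdots K(T).$$
Its summands are martingale differences when the rows of the matrices are revealed one at a time, backwards in time. The vector $\zeta_i(t+1)$ has $\ell^1$ norm at most $2$ and is independent of the later matrices. By \eqref{eq:point} and Minkowski's inequality,
$$\big(\mE\|\zeta_i(t+1)K(t+2)\cdots K(T)\|_*^3\big)^{2/3}\le C\delta^{-8/3}\xi^{T-t-1}.$$
Applying \eqref{eq:type} and then \eqref{eq:split}, we conclude that
$$\big(\mE\|uH(T)\|_*^3\big)^{2/3}\le C\delta^{-8/3}\Big(\|uP_q^T\|_*^2+\sum_{t<T}\xi^{T-t-1}\|uP_q^t\|^2\Big)=C\delta^{-8/3}\xi^T\|u\|_*^2 .$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Take $T=\lfloor\frac12\log N\rfloor$. By Cauchy--Schwarz, $1=(\mE M_T^2)^2\le\mE M_T\,\mE M_T^3$. So $\mE M_T\ge c\delta^4$ for every nonzero $u\in\cU$. Proposition \ref{prop:restart} with $\cS=\cU\setminus\{0\}$ and $n=0$ gives
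$$\eta-\gamma\le C\,\frac{\log\log N+\log(4/\delta)}{\delta^8\log N}\le\frac C{\delta^9}\frac{\log\log N}{\log N}.$$
\end{proof}

For Theorem \ref{thm:graphs} it remains to treat small gaps. Until the end of its proof, $P$ is the simple random walk on a graph of degree $d$, and $\ell=\min\{d,1/\delta\}$. In the next three statements we assume $\delta\le\delta_0$, where $\delta_0>0$ is small and depends only on $q$. Each value of $\zeta_i$ has probability $1/d$, and $\mE\|\zeta_i\|_*^2=1$. Hence
\begin{equation}\label{eq:kappa}
\kappa\le\min\{d,4y\}\le C\ell .
\end{equation}

\begin{lemma}\label{lem:horizon}
There is an integer $T$ with $c\,\delta^{-1}\max\{\delta^{-1/2},\ell\}\le T\le C\delta^{-2}$ and $\bar k_T\ge(1-q)/4$.
\end{lemma}
\begin{proof}
Let $m(s)=\frac1N\sum_{i>1}\lambda_{q,i}^{2s}$. In a connected regular graph, at most $14N\sqrt x$ indices $i>1$ have $1-\lambda_i\le x$ \cite[Theorem 1.3]{LO}. With \eqref{eq:id} this gives $m(s)\le C/\sqrt s$. Also $m(s)\le(P_q^{2s})_{11}\le(1-q)^{2s}+1/d$.

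Take $s_0=\lfloor c_1/\delta\rfloor$, with $c_1=c_1(q)$ so small that $q\xi^{-2s_0}\le(1+q)/2$. The two bounds give $m(s_0)\le\bar m:=C/\max\{\delta^{-1/2},\ell\}$. By convexity $q(1-\lambda_i^2)\le1-\lambda_{q,i}^2$, so $\xi^{s+1}k_s\le q(m(s)-m(s+1))$. Consequently
$$\sum_{s<2s_0}k_s\le\frac{1+q}2,\qquad s_0k_{2s_0}\le\sum_{s_0\le s<2s_0}k_s\le\bar m .$$
Since $k_s$ is nonincreasing, $T=\lfloor(1-q)s_0/(4\bar m)\rfloor$ has the required properties.
\end{proof}

When the degree is large, the error vector spreads out quickly. Let $\alpha_p=(1-q)^p+q^p$.

\begin{lemma}\label{lem:spread}
For $p\in\{4,6\}$ and every $u$,
\begin{equation}\label{eq:lp}
\mE\big|\|uK\|_p^p-\alpha_p\|u\|_p^p\big|\le Cd^{-1/2}\|u\|^p .
\end{equation}
Moreover, there are $\chi=\chi(q)\in(0,1/2]$, an integer $n\le C\log\ell$ and a set $\cS$ satisfying condition (i) of Proposition \ref{prop:restart}, such that $\|u\|_4^4\le C\ell^{-\chi}\|u\|^4$ on $\cS$.
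\end{lemma}
\begin{proof}
Let $\|u\|=1$. Expand the $p$th power of $(uK)(j)=(1-q)u(j)+q\sum_{i\ne j}u(i)1_{\{\beta_i=j\}}$ and sum over $j$. The pure powers add up to $\alpha_p\|u\|_p^p$. The expected absolute value of the rest is bounded by at most $C$ sums of the form $\sum_jf_1(j)\cdots f_m(j)$. Here $m\ge2$, the positive integers $a_1,\dots,a_m$ add up to $p$, and $f_l=|u|^{a_l}P$, except that one factor may be $|u|^{a_l}$. Powers of $|u|$ are taken entrywise.

Every factor has $\ell^2$ norm at most $1$, and $P$ has norm $d^{-1/2}$ from $\ell^2$ to $\ell^\infty$. If $m\ge3$, we bound one factor containing $P$ by $d^{-1/2}$ and apply Cauchy--Schwarz to two others. If $m=2$, the sum is the scalar product of $|u|^{a_1}$ with $|u|^{a_2}P$ or $|u|^{a_2}P^2$. By symmetry we may take $a_1\ge2$, so that $|u|^{a_1}$ has $\ell^1$ norm at most $1$. In both cases the sum is at most $d^{-1/2}$, proving \eqref{eq:lp}.

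By \eqref{eq:type}, $\mE\|vK\|^p\le C\|v\|^p$ for every $v$. Iterating \eqref{eq:lp}, we find $C_1=C_1(q)$ such that
\begin{equation}\label{eq:iter}
\mE\big|\|u_n\|_p^p-\alpha_p^n\|u\|_p^p\big|\le C_1^nd^{-1/2}\qquad(n\ge0,\ \|u\|=1).
\end{equation}
Let $\vartheta=\alpha_6^{1/6}/\alpha_4^{1/4}<1$, $n=\lfloor c_2\log\ell\rfloor$ and $\cS=\{u\in\cU\setminus\{0\}:\|u\|_4\le8\vartheta^n\|u\|\}$. We will use $\|v\|_4^4\le\|v\|_6^3\|v\|$ twice.

Suppose that a unit vector $u\in\cU$ is not in $\cS$. Then $n\ge1$, $\|u\|_4^4\ge\vartheta^{4n}$ and $\|u\|_6^6\ge\vartheta^{8n}$. As $d\ge e^{n/c_2}$, a small $c_2=c_2(q)$ makes the right side of \eqref{eq:iter} at most $\frac18\alpha_p^n\|u\|_p^p$. By Markov's inequality, with probability at least $1/2$ the ratio $\|u_n\|_p^p/(\alpha_p^n\|u\|_p^p)$ lies in $[1/2,3/2]$ for both values of $p$. On this event,
$$\frac{\|u_n\|_4}{\|u_n\|}\le\Big(\frac{\|u_n\|_6}{\|u_n\|_4}\Big)^3\le(2\vartheta^n)^3,$$
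so $u_n\in\cS$. Finally, $\vartheta^{4n}\le C\ell^{-\chi}$ for a suitable $\chi$.
\end{proof}

\begin{prop}\label{prop:slow}
With $T$, $\cS$ and $\chi$ as in Lemmas \ref{lem:horizon} and \ref{lem:spread}, $\mE M_T\ge c\,\ell^{-(1-\chi)/2}$ for every $u\in\cS$.
\end{prop}
\begin{proof}
Normalize by $\|u\|_*=1$, so that $M_T=\|Z_T\|_*$. Since $\mE M_T\ge\|Z_0\|_*$, we may assume $\|Z_0\|_*^2\le1/2$. Let $v_t=\xi^{-t-1}\|u_t\|^2$ and $V_t=\sum_{s<t}v_s$. The quantity $\sqrt{V_T}$ is a norm of the trajectory, so Jensen's inequality and \eqref{eq:split} give $\mE\sqrt{V_T}\ge1/\sqrt2$. By \eqref{eq:incr}, $\bar k_T\mE V_T\le\mE\|Z_T\|_*^2=1$. The Paley--Zygmund inequality therefore gives $\mE(V_T\wedge1)\ge c$.

We truncate $Z$ when $V$ reaches $1$. Put $a_t=0$ if $V_t\ge1$, and $a_t=\min\{1,\sqrt{(1-V_t)/v_t}\}$ otherwise. The sequence $a_t$ is adapted and nonincreasing, and $\sum_{t<T}a_t^2v_t=V_T\wedge1$. Let
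$$\widetilde Z=\sum_{t<T}a_t(Z_{t+1}-Z_t)=\int_0^1(Z_{\tau(x)}-Z_0)\,dx,\qquad\tau(x)=T\wedge\inf\{t:a_t\le x\}.$$
By optional stopping and \eqref{eq:incr},
\begin{equation}\label{eq:tilde}
\mE\|\widetilde Z\|_*\le\mE\|Z_T-Z_0\|_*\le2\,\mE M_T,\qquad\mE\|\widetilde Z\|_*^2\ge\bar k_T\,\mE(V_T\wedge1)\ge c .
\end{equation}
By \eqref{eq:ros}, \eqref{eq:incr} and \eqref{eq:kappa},
$$\mE\|\widetilde Z\|_*^4\le C+C\ell\sum_{t<T}\psi_t,\qquad\psi_t=\xi^{-2t-2}\,\mE\big[\|u_t\|_4^4\,1_{\{V_t<1\}}\big].$$
The variable $V_{t+1}$ is known at time $t$, so \eqref{eq:lp} gives
$$\psi_{t+1}\le\alpha_4\xi^{-2}\psi_t+Cd^{-1/2}\,\mE\big[v_t^2\,1_{\{V_{t+1}<1\}}\big].$$
Here $\alpha_4\xi^{-2}\le1-c$ if $\delta_0$ is small, and $\sum_tv_t^21_{\{V_{t+1}<1\}}\le1$. Also $\psi_0\le C\ell^{-\chi}$. Hence $\sum_t\psi_t\le C\ell^{-\chi}$, and $\mE\|\widetilde Z\|_*^4\le C\ell^{1-\chi}$. The claim follows from \eqref{eq:tilde} and H\"older's inequality $(\mE\|\widetilde Z\|_*^2)^3\le(\mE\|\widetilde Z\|_*)^2\,\mE\|\widetilde Z\|_*^4$.
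\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
By Lemma \ref{lem:xi}, $|\eta|\ge c\delta$. If $\delta\ge(\log N)^{-1/20}$, Theorem \ref{thm:weighted} gives
$$\frac{\eta-\gamma}{|\eta|}\le C\frac{\log\log N}{\sqrt{\log N}}.$$
Otherwise $\delta\le\delta_0$, as $N\ge N_0$. We apply Proposition \ref{prop:restart} with the $T,n,\cS$ above and with $\mu=c\,\ell^{-(1-\chi)/2}$ from Proposition \ref{prop:slow}. Since $\max\{\delta^{-1/2},\ell\}\ge\delta^{-\chi/2}\ell^{1-\chi}$, we have $\mu^2T\ge c\,\delta^{-1-\chi/2}$. Therefore
$$\frac{\eta-\gamma}{|\eta|}\le C\delta^{\chi/2}\log\frac1\delta\le C(\log N)^{-\chi/60}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AB}]
By Theorem \ref{thm:graphs} it suffices to prove the corresponding statements for $\xi$. Pass to a subsequence along which $\xi\to\xi_\infty$ and the empirical eigenvalue distribution of $P$ converges weakly to some $\nu$. Counting closed walks shows that the moments of $\nu$ are nonnegative and at least those of the $d$-regular tree, whose spectral radius is $\rho$. So $\nu$ is supported in $[-\lambda_*,\lambda_*]$, where $\lambda_*=\max\operatorname{supp}\nu\ge\rho$. Consequently
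\begin{equation}\label{eq:edge}
\xi_\infty\ge\limsup\Lambda\ge z_*:=(1-q+q\lambda_*)^2\ge(1-q+q\rho)^2 .
\end{equation}
This proves the lower bound for $q\le q_c$.

For $z>z_*$ put $a=(\sqrt z-1+q)/q$ and $b=(\sqrt z+1-q)/q$, so that $b>a>\lambda_*$. Define
$$g_\nu(z)=\int\frac{q^2(1-\lambda^2)}{z-(1-q+q\lambda)^2}\,d\nu=1+\frac1{a+b}\int\Big(\frac{1-a^2}{a-\lambda}+\frac{1-b^2}{b+\lambda}\Big)d\nu .$$
This function decreases strictly to $0$, and $g(z)\to g_\nu(z)$ whenever $z>\limsup\Lambda$.

Let $k=d-1$ and $\varphi(\omega)=(\omega^{-1}+k\omega)/d$, a decreasing bijection from $(0,k^{-1/2})$ to $(\rho,\infty)$. Let $\pi_n$ be the polynomial for which $\pi_n(P)$ counts non-backtracking walks of length $n$. The standard three-term recursion of these polynomials gives
$$\sum_{n\ge0}\pi_n(\lambda)(\pm\omega)^n=\frac{1-\omega^2}{d\omega}\cdot\frac1{\varphi(\omega)\mp\lambda},$$
locally uniformly in $|\lambda|<\varphi(\omega)$. The series $A(\omega)=\sum_n\omega^n\int\pi_n\,d\nu$ has nonnegative coefficients, and $A\equiv1$ if the girth tends to infinity. Write $a=\varphi(\omega_a)$ and $b=\varphi(\omega_b)$, so that $\omega_a>\omega_b$. From the identity $(1-\varphi(\omega)^2)\,d\omega/(1-\omega^2)=(k^2\omega-\omega^{-1})/d$ we obtain
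\begin{equation}\label{eq:tree}
d(a+b)\big(g_\nu(z)-1\big)=(k^2\omega_a-\omega_a^{-1})A(\omega_a)+(k^2\omega_b-\omega_b^{-1})A(-\omega_b).
\end{equation}

The two coefficients on the right add up to zero exactly when $\omega_a\omega_b=k^{-2}$. This means $\omega_a=s/k$ and $\omega_b=1/(sk)$ with $1<s<\sqrt k$, that is,
$$\frac{2\sqrt z}q=a+b=s+\frac1s,\qquad\frac{2(1-q)}q=b-a=\frac{d-2}d\Big(s-\frac1s\Big).$$
The second equation has a solution $s\in(1,\sqrt k)$ if and only if $q>q_c$. In that case $(s+1/s)^2-(s-1/s)^2=4$ gives $z=\Xi_d(q)$.

Let $q>q_c$ and suppose that $\xi_\infty<\Xi_d(q)$. By \eqref{eq:edge} we may use \eqref{eq:tree} at $z=\Xi_d(q)$. Its right side equals $k^2(\omega_a-\omega_b)\big(A(\omega_a)-A(-\omega_b)\big)\ge0$. So for $z\in(\xi_\infty,\Xi_d(q))$ we have $\lim g(z)=g_\nu(z)>1$. This is impossible, since $g(z)<1$ for $z>\xi$. The lower bound is proved.

Assume now that the girth tends to infinity and $\lambda_2\to\rho$. Then $A\equiv1$, $\lambda_*=\rho$ and
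$$\limsup\Lambda\le\max\{(1-q+q\rho)^2,(1-2q)^2\}\le\Xi_d(q).$$
For $q>q_c$ the last inequality follows from Cauchy--Schwarz, as $(d-2)^2/d^2=1-\rho^2$. For $q\le q_c$ it follows from $q_c\le2/(3-\rho)$. By \eqref{eq:tree}, $g_\nu-1$ has no zero above $\Xi_d(q)$. Hence $g(z)\to g_\nu(z)<1$ for all $z>\Xi_d(q)$, and $\xi_\infty\le\Xi_d(q)$.

Finally, $\Xi_d$ is continuous and strictly decreasing on $(0,q_c]$. The quadratic $q^2+(1-q)^2/(1-\rho^2)$ has its minimum at $q_*=1/(2-\rho^2)>q_c$, where it equals $q_*$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The table evaluates the formulas of Theorem \ref{thm:AB} for transitive Ramanujan graphs of growing girth; no simulation is involved. The last column is the large network rate as $q$ approaches the customary value $1/2$.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$d$&$q_c$&$q_*$&$\frac12\log\Xi_d(q_*)$&$\frac12\log\Xi_d(1/2)$\\ \hline
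3&0.895&0.900&$-0.053$&$-0.029$\\
4&0.776&0.800&$-0.112$&$-0.069$\\
6&0.626&0.692&$-0.184$&$-0.136$\\
14&0.412&0.576&$-0.275$&$-0.264$
\end{tabular}
\end{center}

For $q\le q_c$, $q\ne1/2$, one random message per agent is asymptotically as fast as the deterministic update $P_q$, which needs $d$ messages. Above $q_c$ it is strictly slower. The optimal proportion always lies in this second phase. For $d=3$, sending nine tenths is about $1.8$ times as fast as sending nearly one half.

\section{Summary and future plans}\label{sec:conc}

For fixed $q\in(0,1)\setminus\{1/2\}$, the a.s.\ rate of synchronous push-sum on a large connected vertex-transitive graph is given by the scalar equation \eqref{eq:secular}, up to a vanishing relative error. The error terms have not been optimized.

Two questions remain. Lemma \ref{lem:three} uses that polynomials in $P$ have constant diagonal, so random regular graphs are not covered, although we expect their rate to tend to $\frac12\log\Xi_d(q)$ as well. For $q=1/2$, Proposition \ref{prop:third} still holds but Lemma \ref{lem:collapse} can fail. We do not know whether exact consensus in finite time, as in Remark \ref{rem:half}, is the only obstruction to Theorem \ref{thm:graphs} in that case.

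\end{document}
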